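# The Terminal Inertia of Observer-Synchronized Grid-Forming Control: Cancellation, Network Damping, and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Observer-synchronized (OBS) grid-forming control was recently shown to obey an exact swing equation with an adjustable intrinsic inertia. That equation governs an estimate of the voltage. This paper asks how much of the inertia reaches the voltage applied to the grid, assuming ideal voltage tracking and inactive current limits. For zero observer inductance, a nonlinear, network-independent formula for this terminal inertia is derived. At nominal frequency the intrinsic inertia cancels exactly, leaving a term linear in the operating powers. In an explicit under-frequency band, the terminal inertia is nonpositive whenever the power reference and the reactive output are nonnegative. For an exporting inverter, a companion energy bound covers overloads of bounded size and any speed. On linearized, lossless, quasi-steady networks, the damping of all modes is bounded in terms of terminal inertias and line flows, sharply for one inverter. One additional gain assigns the terminal inertia without changing any steady state. Finally, for every observer inductance, no smooth, memoryless, rotation-equivariant correction can both regulate active power exactly and give the terminal phase the relative degree two of a swing equation.

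*Index Terms*—Grid-forming inverter, observer-synchronized control, terminal inertia, droop, damping ratio.

## I. Introduction

Grid-forming inverters are expected to take over two services from synchronous machines. Droop supplies power in proportion to the frequency deviation, and inertia supplies power in proportion to its rate of change. Unfiltered droop control provides only the first. Virtual synchronous generator (VSG) control, or equivalently droop control with a power filter, provides both [1], [2].

Observer-synchronized (OBS) control was introduced by Nurminen et al. [3], [4] and has been extended to unbalanced grids [5]. It has no programmed swing equation. Chen et al. [6] found that its observer nevertheless obeys one exactly. They used the resulting intrinsic inertia to parameterize the controller, and reported an inertial response comparable to that of a VSG. In contrast, [3], [4] relate the controller to power-synchronization control [7], which has no inertial state, and [8] gives its linearized output admittance. The two descriptions point in opposite directions.

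The swing equation of [6] is correct, but its angle is that of the estimated voltage. The inverter applies the estimate plus a correction. This raises a question that appears not to have been asked: *how much of the intrinsic inertia does the grid receive?*

Assessing a converter at its port is established practice in the linear setting. Dynamic droop coefficients are developed in [9], and [10] shows that equal scalar inertias can deliver different energies over a finite interval. Lead–lag droop laws that separate inertia from damping are also known [11], [12]. Moreover, the link with power-synchronization control already suggests a cancellation at no load. The results below go further by treating loaded, off-nominal and large-signal operation, networks, and all memoryless corrections.

The contributions are as follows. The first three assume zero observer inductance, as does the analysis in [6].

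1. The terminal inertia is computed for slowly varying terminal voltage on any network. It is nonpositive in an explicit under-frequency band when the power reference and reactive output are nonnegative. An exact energy identity treats fast overloads.
2. For linearized, lossless, quasi-steady networks, a sector containing all modes is obtained. For one stable inverter on an infinite bus, oscillation is possible exactly when the terminal inertia is positive.
3. A one-gain modification assigns the terminal inertia and preserves all steady states.
4. For any observer inductance, the smooth, memoryless, rotation-equivariant corrections that give the terminal phase relative degree two are classified near a nominal equilibrium. None regulates active power exactly.

Section II derives the terminal model. Sections III and IV treat nonlinear responses and network modes. Section V gives the parameterization and the classification, Section VI evaluates the settings of [6], and Section VII concludes.

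## II. Terminal Modeling of OBS Control

Quantities are in per unit, in the frame rotating at the nominal frequency $\omega_b$. A dot denotes $d/d\tau$ with $\tau=\omega_bt$, and frequencies are deviations from nominal. Voltage tracking is ideal and the current limiter is inactive throughout.

### A. Review of OBS Control

Let $i$ be the inverter current and $\hat v=\hat Ve^{j\delta}\neq0$ the estimated voltage. Put $n=e^{j\delta}$, $\omega_o=\dot\delta$ and $\hat p+j\hat q=\hat v\bar i$. The controller is

$$\dot{\hat v}=k_o\Delta v-(k_o-j)l_o\dot i,\tag{1}$$

$$\Delta v=n\left[k_p(p_r-\hat p)+(\mu-jk_v)(v_r-\hat V)\right],\tag{2}$$

with $k_o,k_p,k_v,v_r,\mu>0$. **The controller of [6] has $\mu=1$.** The additional gain $\mu$ is carried along for Section V-A. Except in Section V-B, $l_o=0$.

The voltage that drives the network in the reduced model of [6] is

$$u=\hat v+\Delta v=Ee^{j\theta},\qquad p+jq=u\bar i,\qquad \omega=\dot\theta.\tag{3}$$

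It is called the *terminal voltage* here. Lemma 3 relates it to the filter-capacitor voltage. Define

$$T=\frac1{k_o},\qquad K=\frac{T}{k_v},\qquad M=\frac{TKv_r}{k_p},\qquad D=\frac{\mu M}{T}.\tag{4}$$

The radial and tangential parts of (1) give $\hat V=v_r/(1-K\omega_o)$ and

$$\frac{M\dot\omega_o}{(1-K\omega_o)^2}=p_r-\hat p-\frac{D\omega_o}{1-K\omega_o}.$$

For $\mu=1$ this is the swing equation of [6], with intrinsic inertia $M$.

### B. Exact Terminal Model

Equation (1) says that $u=\hat v+T\dot{\hat v}$. Thus the estimate is a low-pass-filtered copy of the terminal voltage.

**Lemma 1** (Terminal relation). *Write $z=u/\hat v=a+jy$. Along every solution,*

$$a=1+T\frac{\dot{\hat V}}{\hat V},\qquad y=T\omega_o,\qquad \hat V=\frac{v_r}{1-y/k_v},\tag{5}$$

$$\hat p=\Pi(a,y):=p_r-\frac{v_r}{k_p}\,\frac{a-1+\mu y/k_v}{1-y/k_v}.\tag{6}$$

*Moreover, $p=a\hat p-y\hat q$, and for $a\neq0$,*

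$$p=\mathcal P(a,y,q):=\frac{(a^2+y^2)\,\Pi(a,y)-yq}{a}.\tag{7}$$

*Proof.* The first two formulas follow from $z=1+T\dot{\hat v}/\hat v$. The imaginary and real parts of $\bar n\Delta v=\hat V(z-1)$ are

$$\hat Vy=k_v(\hat V-v_r),\qquad \hat V(a-1)=k_p(p_r-\hat p)+\mu(v_r-\hat V).$$

These give the rest of (5) and (6). Finally, $p+jq=z(\hat p+j\hat q)$ gives $p=a\hat p-y\hat q$ and $ap+yq=|z|^2\hat p$. ∎

No network equation has been used. Lemma 1 therefore holds with line dynamics, losses and other generators present.

For a frequency $\omega<1/K$, put $w=T\omega$ and $g=1-K\omega$. A synchronized steady state has $z=1+jw$, so the static characteristics are

$$\hat p^\star(\omega)=p_r-\frac{D\omega}{g},\qquad p^\star(\omega,q)=(1+w^2)\hat p^\star(\omega)-wq.\tag{8}$$

At the point $(1,w,q)$, the partial derivatives of (7) are

$$\begin{aligned}\mathcal P_a&=(1-w^2)\hat p^\star+wq-\frac{(1+w^2)v_r}{k_pg},\\ \mathcal P_y&=2w\hat p^\star-q-\frac{(1+w^2)D}{Tg^2}.\end{aligned}\tag{9}$$

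### C. Linearized Terminal Characteristics

Consider a steady state at nominal frequency, with current $i_0$ and reactive power $q_0$. A tilde denotes a deviation, and $s$ is the Laplace variable.

**Lemma 2** (Linearized law). *The linearization satisfies $\tilde\theta=(1+Ts)\tilde\delta$, $\tilde E=v_rK\omega$, and*

$$-\tilde p=Y(s)\omega,\qquad Y(s)=D_0+\frac{M_{t,0}\,s}{1+Ts},\tag{10}$$

*where*

$$D_0=D+Tq_0,\qquad M_{t,0}=(1-\mu)M-TKp_r-T^2q_0.\tag{11}$$

*Proof.* By (5), $\tilde{\hat V}=v_rK\omega_o$, $\tilde a=TKs\omega_o$ and $\tilde y=T\omega_o$. Since $u=z\hat v$, one has $\tilde\theta=\tilde\delta+\tilde y$ and $\tilde E=\tilde{\hat V}+v_r\tilde a$. These give the first two claims. Equation (9) at $w=0$, together with $\mathcal P_q=0$ there, gives

$$-\tilde p=[D_0+(M-TKp_r)s]\,\omega_o.$$

Substitute $\omega_o=\omega/(1+Ts)$ and use $TD=\mu M$. ∎

A VSG has $Y(s)=D+Ms$. In (11), the term in $M$ vanishes precisely when $\mu=1$. The phase lead of the correction then cancels the lag of the swing equation.

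The implementation in [6] places a filter inductance $l_f$ and a transient-current feedback between $u$ and the capacitor voltage $u_c$:

$$u_c=u-l_f\dot i-r_an(i_a-\chi),\qquad \dot\chi=k_a(i_a-\chi),\qquad i_a=i\bar n.$$

The next lemma shows that these elements do not restore $M$.

**Lemma 3** (Capacitor port). *Let $p_c+jq_c=u_c\bar i$, and let $\omega_c$ be the frequency of $u_c$. Then*

$$p_c=p-\frac{d}{d\tau}\left[\frac{l_f|i|^2}{2}+\frac{r_a|\chi|^2}{2k_a}\right]-r_a|i_a-\chi|^2.\tag{12}$$

*In the linearization with $\tilde q_c=0$, one has $-\tilde p_c=[D_0+M_cs+O(s^2)]\omega_c$, where*

$$M_c=M_{t,0}-\frac{r_ap_rD_0}{k_av_r^2}-\Big(l_f+\frac{r_a}{k_a}\Big)|i_0|^2\Big(K-\frac{l_fq_0}{v_r^2}\Big).\tag{13}$$

*Proof.* Multiply the formula for $u_c$ by $\bar i$, take real parts, and write $\bar i_a=\overline{(i_a-\chi)}+\bar\chi$. This gives (12).

In the linearization, $\dot i=j\omega i_0+O(s)$ and $i_a-\chi=O(s)$. Hence

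$$\omega_c=(1-l_fp_rs/v_r^2)\omega+O(s^2),\qquad \tilde q_c=\tilde q-l_f|i_0|^2\omega+O(s).$$

Since $|i|^2=(p^2+q^2)/E^2$, the deviation of $|i|^2/2$ at $\tilde q_c=0$ is

$$-\left[p_rD_0/v_r^2+|i_0|^2(K-l_fq_0/v_r^2)\right]\omega+O(s).$$

Insert this and (10) into (12), and express $\omega$ through $\omega_c$. ∎

## III. Nonlinear Analysis of the Terminal Inertia

### A. Slow Frequency Variations

Inertia is measured by the power supplied during a frequency ramp, in excess of the static characteristic. Call a solution *$\varepsilon$-slow* if it is in synchronized steady state for $\tau\le0$, has $u\ne0$, and the $k$th derivatives of $\ln E$ and $\omega$ are continuous and bounded by $\varepsilon^k$ for $k=1,2,3$. The frequency deviation itself need not be small.

**Theorem 1** (Terminal inertia). *Fix $\Omega<1/K$ and $Q>0$. As $\varepsilon\to0$, every $\varepsilon$-slow solution with $|\omega|\le\Omega$ and $|q|\le Q$ satisfies*

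$$p=p^\star(\omega,q)-M_t(\omega,q)\,\dot\omega+O(\varepsilon^2),\tag{14}$$

*uniformly in time and in the solution. Here*

$$M_t=\frac{(1-\mu+w^2)M}{g^2}-c_p\,\hat p^\star(\omega)-c_q\,q,\tag{15}$$

$$c_p=\frac{TK(1-w^2)}{g}-\frac{2T^2w}{1+w^2},\qquad c_q=\frac{T^2}{1+w^2}+\frac{TKw}{g}.$$

*If $\mu=1$, $p_r\ge0$, $q\ge0$ and $-k_o\min(1,k_v)<\omega\le0$, then $M_t\le0$. Equality holds only for $\omega=p_r=q=0$.*

*Proof.* Put $h=1/z$ and $\nu=1+T\dot u/u$. From $T\dot{\hat v}=u-\hat v$,

$$T\dot h=1-\nu h.$$

By slowness, $\operatorname{Im}\nu=w$, $\operatorname{Re}\nu=1+O(\varepsilon)$, $\dot\nu=jT\dot\omega+O(\varepsilon^2)$ and $\ddot\nu=O(\varepsilon^2)$. The function $h_1=1/\nu+T\dot\nu/\nu^3$ satisfies

$$T\dot h_1+\nu h_1-1=T^2\frac{d}{d\tau}\frac{\dot\nu}{\nu^3}=O(\varepsilon^2).$$

Also $h(0)=h_1(0)$, and $\operatorname{Re}\nu\ge1/2$ for small $\varepsilon$. Variation of constants gives $h=h_1+O(\varepsilon^2)$ uniformly. Consequently,

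$$z=\nu-\frac{T\dot\nu}{\nu}+O(\varepsilon^2),\qquad \dot z=-z^2\,\frac{1-\nu h}{T}=jT\dot\omega+O(\varepsilon^2).$$

Take imaginary parts, and note from (5) that $a-1=K\dot y/(1-y/k_v)$. Then

$$y=w-\frac{T^2\dot\omega}{1+w^2}+O(\varepsilon^2),\qquad a=1+\frac{TK\dot\omega}{g}+O(\varepsilon^2).$$

Taylor expansion of (7) gives (14) with

$$M_t=-\frac{TK}{g}\mathcal P_a+\frac{T^2}{1+w^2}\mathcal P_y.$$

By (4) and (9), this is (15).

Under the sign hypotheses, $|w|<1$, $|w|<k_v$ and $g=1+|w|/k_v\ge1$. Hence $c_p>0$, $c_p\ge T^2|w|$, and

$$c_q=\frac{T^2(k_v-|w|^3)}{(1+w^2)(k_v+|w|)}>0.$$

For $\mu=1$, one has $\hat p^\star=p_r+M|w|/(T^2g)$. Therefore

$$M_t\le Mw^2(g^{-2}-g^{-1})-c_pp_r-c_qq.$$

All three terms are nonpositive, and they vanish together only in the stated case. ∎

At nominal frequency, (15) reduces to (11). For the original controller,

$$\frac{M_{t,0}}{M}=-\frac{k_p}{v_r}(p_r+k_vq_0).\tag{16}$$

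The parameterization of [6] raises $M$ by lowering $k_o$ at fixed $D$ and $K$. For $p_r>0$ and $q_0\ge0$, this makes the terminal inertia *more negative*. A positive value at nominal frequency requires $p_r+k_vq_0<0$, that is, absorption of active or reactive power.

### B. Fast Events

The next result needs no slowness assumption. An inertia-free droop source with coefficient $\bar D$ supplies the excess energy $\bar D[\theta(0)-\theta(\tau)]$. The energy supplied beyond this is

$$W(\tau)=\int_0^\tau(p-p_r)\,d\tau'-\bar D\,[\theta(0)-\theta(\tau)].$$

**Theorem 2** (Step response and energy bound). *Let the inverter be in steady state at nominal frequency for $\tau<0$, and let $i$ be piecewise $C^1$.*

*(a) If $i$ jumps at $\tau=0$ and $k_p(\hat p(0^+)-p_r)<v_r$, then*

$$\hat p(0^+)=p_r-\frac D\mu\,\frac{\omega(0^+)}{1-K\omega(0^+)}.\tag{17}$$

*For $\mu=1$, the terminal frequency thus jumps directly onto the static curve $\hat p^\star$, whatever the value of $M$.*

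*(b) Let $\mu=1$ and $p_r\ge0$. Suppose that $0\le\hat p-p_r\le P<v_r/k_p$ on $[0,\tau]$, and put $\bar D=D+T\max\{0,\sup_{[0,\tau]}\hat q\}$. Then*

$$W(\tau)\le TP\,\frac{k_p}{v_r}\max\left\{0,\ \frac{k_pk_v^2P^2}{3v_r}-\frac P2-p_r\right\}.\tag{18}$$

*In particular, $W(\tau)\le0$ whenever $k_pk_v^2P^2\le3v_r(p_r+P/2)$.*

*Proof.* (a) At $0^+$, one has $\hat V=v_r$, $y=0$ and $a>0$. Differentiating $\theta=\delta+\arctan(y/a)$ gives $\omega=\dot y/a$. By (5), $K\dot y=a-1$, so $a=1/(1-K\omega)$. Substitution into (6) gives (17).

(b) For $\mu=1$, the radial equation reads

$$a\hat V=\hat V+T\dot{\hat V}=v_r-k_p(\hat p-p_r).\tag{19}$$

Hence $0<a\hat V\le v_r$ and $v_r-k_pP\le\hat V\le v_r$ on $[0,\tau]$. In particular, $\omega_o\le0$.

By Lemma 1, $p-p_r=a(\hat p-p_r)+(a-1)p_r-y\hat q$. By (19),

$$k_pa(\hat p-p_r)=(v_r-\hat V)+(a-1)(v_r-2\hat V)-(a-1)^2\hat V.$$

Using (5) now gives the exact identity

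$$\begin{aligned}p-p_r={}&-\Big(\frac{D\hat V}{v_r}+T\hat q\Big)\omega_o-\frac{(a-1)^2\hat V}{k_p}\\&+\frac T{k_p}\frac d{d\tau}\Big[(v_r+k_pp_r)\ln\hat V-2\hat V\Big].\end{aligned}\tag{20}$$

Put $r=1-\hat V(\tau)/v_r\in[0,k_pP/v_r]$ and $\beta=k_pp_r/v_r$. Integrate (20), using $Tv_r/k_p=Dk_v$ and $\ln(1-r)\le-r-r^2/2$:

$$\int_0^\tau(p-p_r)\,d\tau'\le\bar D[\delta(0)-\delta(\tau)]+Dk_vr\Big(1-\frac r2-\beta\Big).$$

Now $\delta(0)=\theta(0)$. At time $\tau$, one has $|y|/a=k_vrv_r/(a\hat V)\ge k_vr$, so

$$\delta(\tau)-\theta(\tau)\ge\arctan(k_vr)\ge k_vr-(k_vr)^3/3.$$

Since $\bar D\ge D$ and $\arctan(k_vr)\geq0$,

$$W(\tau)\le Dk_vr\left(\frac{k_v^2r^2}{3}-\frac r2-\beta\right).$$

The bracket is convex in $r$ and nonpositive at $r=0$. It is therefore at most its positive part at $r=k_pP/v_r$. Finally, $Dk_vr\le TP$, which gives (18). ∎

The coefficient of $-\omega_o$ in (20) is the droop coefficient found in [6], and $\bar D$ is an upper bound for it. For comparison, subject a VSG with the same $M$ and $D$ to a power step $P$. It has $W>0$ at small times for every finite $\bar D$. With $\bar D=D$, it has $W\to TP$.

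## IV. Network Modes

Consider $N$ inverters with individual gains on a lossless, quasi-steady network. Infinite buses and shunt susceptances are allowed. The active powers are

$$p_k=\sum_lb_{kl}E_kE_l\sin(\theta_k-\theta_l),\qquad b_{kl}=b_{lk}.$$

The algebraic loop through $\hat p$ is linear. Its matrix is the identity plus the product of a skew-symmetric matrix and a positive diagonal matrix. It is therefore invertible, and the model is an ordinary differential equation with $2N$ states.

Fix an equilibrium at nominal frequency, and let $H=\partial p/\partial\theta$, which is symmetric. Let $S_{kl}=b_{kl}E_kE_l\sin(\theta_k-\theta_l)$ be the matrix of flows between inverters. With $\Lambda=\operatorname{diag}(M_k/T_k)$ and $\mathbf K=\operatorname{diag}(K_k)$, define

$$m_k=\frac{M_{t,0,k}}{M_k},\qquad m=\max\{0,m_1,\dots,m_N\},\qquad \eta=\|\Lambda^{-1/2}S\mathbf K\Lambda^{-1/2}\|_2.$$

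For identical gains and voltage references, $\eta\le(k_p/v_r)\max_k\sum_l|S_{kl}|$. The proof below uses the quadratic-form method that is classical for overdamped networks [13].

**Theorem 3** (Modal sector). *Every nonzero eigenvalue $s$ of the linearization satisfies*

$$\frac{|\operatorname{Im}s|}{|s|}\le\frac{\eta+\sqrt{\eta^2+4m}}2.\tag{21}$$

*If $H\succeq0$ and $m+\eta<1$, every nonzero eigenvalue has negative real part.*

*For one inverter on an infinite bus, $\eta=0$. If $m_1\le0$, both eigenvalues are real. If $0<m_1<1$, some line and shunt attain equality in (21).*

*Proof.* Let $s\ne0$ be an eigenvalue that is nonreal or has $\operatorname{Re}s\ge0$. Its eigenvector has $\tilde\delta\neq0$, because $\tilde{\hat V}_k=v_{r,k}K_ks\tilde\delta_k$. Thus $\vartheta_k=(1+T_ks)\tilde\delta_k$ defines a nonzero vector.

The derivative of $p$ with respect to $\ln E$ is $S+\operatorname{diag}(p_r)$. By (10) and (11),

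$$Y_k(s)+K_kp_{r,k}=\Lambda_k\Big(1-\frac{m_k}{1+T_ks}\Big).$$

Lemma 2 and the network equations therefore give

$$\left[s\operatorname{diag}\Big(\Lambda_k\big(1-\tfrac{m_k}{1+T_ks}\big)\Big)+sS\mathbf K+H\right]\vartheta=0.\tag{22}$$

Normalize so that the weights $\gamma_k=\Lambda_k|\vartheta_k|^2$ sum to one. Then $\xi=\vartheta^*S\mathbf K\vartheta$ satisfies $|\xi|\le\eta$, and

$$\sum_k\gamma_ks\Big(1-\frac{m_k}{1+T_ks}\Big)+s\xi+\vartheta^*H\vartheta=0.\tag{23}$$

The imaginary part of (23) is

$$\operatorname{Im}s\,\sum_k\gamma_k\Big(1-\frac{m_k}{|1+T_ks|^2}\Big)=-\operatorname{Im}(s\xi).$$

Suppose that $\sigma=|\operatorname{Im}s|/|s|>0$. Since $|s|\,|1+T_ks|=|\bar s+T_k|s|^2|\ge|\operatorname{Im}s|$, one has $|1+T_ks|\ge\sigma$. Hence $\sigma(1-m/\sigma^2)\le\eta$, which is (21).

Suppose next that $\operatorname{Re}s\ge0$ and $H\succeq0$. Divide (23) by $s$ and take real parts. Since $0<\operatorname{Re}(1+T_ks)^{-1}\le1$, this gives $0\ge1-m-\eta$. So no such eigenvalue exists when $m+\eta<1$.

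For one inverter, $S=0$, and the characteristic equation is

$$\Lambda Ts^2+[\Lambda(1-m_1)+HT]s+H=0.$$

For $0<m_1<1$, the choice $H=\Lambda(1-m_1)/T$ gives the damping ratio $\sqrt{1-m_1}$, and hence equality in (21). This choice is realizable. The line susceptance and angle can be selected to give any $p_r$ and $H>0$, and a shunt then sets $q_0$. ∎

Suppose that $\mu=1$ and $p_r+k_vq_0\ge0$ at every inverter. Then $m=0$ by (16). If $H\succeq0$ and $\eta<1$, every nonzero mode has damping ratio at least $\sqrt{1-\eta^2}$.

For example, take identical gains, $k_p=0.02$, $v_r=1$ and $\sum_l|S_{kl}|\le3$. The damping ratios then exceed $0.998$, regardless of $M$, the network size and the grid strength. A VSG on an infinite bus has damping ratio $D/(2\sqrt{MH})$, which tends to zero as $M$ or $H$ grows.

## V. Parameterization and Structural Limits

### A. Assigning the Terminal Inertia

**Corollary 1** (Inertia assignment). *Given $D,K,k_o>0$ and $M^*\ge0$, choose*

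$$\mu=\frac{D}{D+k_oM^*},\qquad k_p=\frac{\mu Kv_r}{D},\qquad k_v=\frac1{k_oK}.\tag{24}$$

*All synchronized steady states coincide with those of the original controller, for which $M^*=0$. The terminal inertia increases by $M^*(1+w^2)/g^2$, and equals $M^*$ at nominal frequency and zero load.*

*Proof.* By (5) and (8), the steady states depend on the gains only through $T$, $K$ and $D$. The same is true of $c_p$ and $c_q$. Under (24), $M=TD+M^*$ and $(1-\mu)M=M^*$. The numerator of the first term of (15) is then $w^2TD+(1+w^2)M^*$. ∎

The modification simply multiplies the radial component of the original correction by $\mu$. Its cost in damping follows from Theorem 3. At zero load, the worst damping ratio over lossless infinite-bus connections is $\sqrt\mu$.

### B. Limits of Memoryless Corrections

By (17), the terminal frequency still jumps for every $\mu$. It is natural to try a different correction or a nonzero observer inductance. Extending the correction is also the route proposed in [6] for adding reactive-power droop.

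Let $l_o\in\mathbb R$ be arbitrary, and replace (2) by any smooth $\Delta v=f(\hat v,i)$ satisfying $f(e^{j\psi}\hat v,e^{j\psi}i)=e^{j\psi}f(\hat v,i)$. Put $z_o=(k_o-j)l_o$. The controller state is $x=\hat v+z_oi$, and (1) becomes

$$T\dot x+x=u+z_oi.\tag{25}$$

Fix a nominal-frequency equilibrium with $x\ne0$ and $u\ne0$. Two properties are considered near it.

- The controller is *strictly inertial* if $\theta$ and $\omega$ are functions of $x$ alone and $\partial\dot\omega/\partial i\neq0$. Thus the phase has relative degree two, as in a VSG.
- The controller *regulates active power exactly* if $p$ has the same value at all nearby nominal-frequency equilibria. The correction (2) has this property.

**Theorem 4** (Classification and incompatibility). *If $l_o=0$, no such controller is strictly inertial. If $l_o\ne0$, strictly inertial controllers exist, and each obeys an exact law*

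$$\mathcal M(\omega)\dot\omega=\mathcal T(\omega)-\frac{p+k_oq}{E},\qquad \mathcal M(0)\ne0.\tag{26}$$

*None of them regulates active power exactly.*

*Proof.* Assume strict inertia. By rotation equivariance, $\omega$ and $xe^{-j\theta}$ depend only on $|x|$. Since $\dot\omega=(d\omega/d|x|)\,d|x|/d\tau$ depends on $i$, one has $d\omega/d|x|\ne0$. Hence, near $\omega=0$,

$$x=[A(\omega)-jB(\omega)]e^{j\theta}$$

for smooth real functions $A$ and $B$. Write $ie^{-j\theta}=\iota_p-j\iota_q$, so that $\iota_p=p/E$ and $\iota_q=q/E$. The imaginary and real parts of (25), multiplied by $e^{-j\theta}$, are

$$TB'\dot\omega=T\omega A-B+l_o(\iota_p+k_o\iota_q),\tag{27}$$

$$E=A+T\omega B+TA'\dot\omega-l_o(k_o\iota_p-\iota_q).\tag{28}$$

Let $l_o=0$. The right side of (27) is independent of $i$, whereas $\dot\omega$ is not. Hence $B'\equiv0$, and then $B\equiv T\omega A$. Evaluation at $\omega=0$ gives $B\equiv0$, so $A\equiv0$. This contradicts $x\neq0$.

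Let $l_o\ne0$. The right side of (27) now depends on $i$, so $B'\neq0$. Division by $-l_o$ gives (26), with

$$\mathcal M=-TB'/l_o,\qquad \mathcal T=(B-T\omega A)/l_o.$$

Conversely, take smooth $A,B$ with $B'(0)\neq0$ and $(A^2+B^2)'(0)\ne0$. Then $(\omega,\theta)$ are local coordinates for $x$, and (27)–(28) define $\dot\omega$ and $E$ as smooth functions of $(x,i)$. With $\Delta v=Ee^{j\theta}-\hat v$, equation (25) is equivalent to (27) and $\dot\theta=\omega$. This controller is strictly inertial at each nominal equilibrium with $E>0$. An example is $A=v_r(1+K\omega)$ and $B=-l_o\mathcal M_0\omega/T$, at $i=0$, for any $\mathcal M_0>0$.

Finally, set $\omega=\dot\omega=0$ in (27)–(28). The nearby nominal equilibria are parameterized by $\theta$ and $\iota_q$, with

$$\iota_p=\mathcal T(0)-k_o\iota_q,\qquad E=A(0)-l_ok_o\mathcal T(0)+l_o(1+k_o^2)\iota_q.$$

Thus $p=E\iota_p$ is a quadratic in $\iota_q$ with leading coefficient $-k_ol_o(1+k_o^2)\neq0$. It is not constant on any interval. ∎

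Obtaining both properties therefore requires leaving this structure, for example by adding a state or by omitting $\Delta v$ from the voltage command.

## VI. Numerical Evaluation

The formulas are evaluated for the voltage-sag test of [6], using its reduced model and neglecting the filter capacitance. The data are $D=250$, $K=5$, $v_r=1$, $p_r=0.7$ and a 50-Hz base. The grid impedance is $e^{j\phi}$ with $\tan\phi=7$, and the grid voltage drops from $1$ to $0.2$ for 0.3 s.

Before the sag, $\cos(\delta+\phi)=-0.5586$ and $q_0=0.1605$. Immediately after it begins,

$$p_r-\hat p(0^+)=\frac{0.8\times0.5586}{1+k_p\cos\phi}.$$

Table I follows from (11) and (17). Its last two rows are quoted from the simulations in [6].

**Table I. Intrinsic and terminal quantities**

| Quantity | Setting 1 of [6] | Setting 2 of [6] | Design (24), $M^*=25000$ |
|---|---|---|---|
| $k_o$ | 0.1 | 0.01 | 0.1 |
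| $k_p$ | 0.02 | 0.02 | 0.02/11 |
| $k_v$ | 2 | 20 | 2 |
| $\mu$ | 1 | 1 | 1/11 |
| Intrinsic inertia $M$ | 2500 | 25000 | 27500 |
| Terminal inertia $M_{t,0}$ | −51 | −1955 | 24949 |
| Terminal frequency jump (Hz) | 0.088 | 0.088 | 0.008 |
| Reported OBS peak (Hz) | 0.085 | 0.047 | — |
| Reported VSG peak (Hz) | 0.087 | 0.055 | — |

The tenfold increase in $M$ from Setting 1 to Setting 2 leaves the terminal frequency jump unchanged. In Setting 2, that jump exceeds the peak reported for the VSG.

The reported OBS peak is consistent with the *internal* frequency. As a rough check, freeze $\delta$ and linearize in $\hat V$. Since $1+k_pk_v\sin\phi\approx1.40$, the internal deviation at the end of the sag is about $(0.089/1.40)(1-e^{-1.32})\approx0.047$ Hz.

The sign statement of Theorem 1 covers frequencies down to 45 Hz in Setting 1 and 49.5 Hz in Setting 2. Theorem 2 gives $W\le0$ for $P\le20$ and $P\le0.61$, respectively. With $l_f=0.313$, $r_a=0.5$ and $k_a=10$, moving the port to the capacitor lowers both terminal inertias by about 10.

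## VII. Conclusion

With zero observer inductance, the intrinsic inertia of OBS control belongs to the voltage estimate and cancels at the terminal at nominal frequency. In an explicit under-frequency band, an inverter with nonnegative power reference and reactive output has nonpositive terminal inertia. The same cancellation yields strong modal damping on moderately loaded lossless networks. One additional gain recovers a prescribed terminal inertia with unchanged steady states. Within the smooth, memoryless, rotation-equivariant observer structure, strict inertia and exact active-power regulation cannot be combined.

The analysis excludes current limiting. The network result is linear and assumes lossless, quasi-steady lines. The design (24) lowers $k_p$, and its effect on fast electrical resonances has not been examined. No new simulations or experiments are reported, and a hardware ramp test of (15) would be the natural next step.
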